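\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\djs}{d_{\mathrm{JS}}}
\newcommand{\Rad}{\mathrm{Rad}_{\mathbf{S}}}

\title{On Direct Proofs of Error Bounds for Invariant Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao, Tachet des Combes, Zhang and Gordon (2019) gave two main results on domain adaptation: an upper bound on the target error, and an information-theoretic lower bound on the joint error of invariant representations. We give a simpler proof of each. For the upper bound, we first show by a two-point counterexample that it needs a hypothesis which its original proof uses implicitly. We then prove it without Rademacher complexity, and both complexity terms disappear from the result. We prove the lower bound at full strength by evaluating the log score of one explicit domain discriminator. This needs only the concavity of the logarithm, and avoids the theorem that the Jensen--Shannon distance is a metric. Changing the discriminator improves the constant from $1/2$ to the optimal value $1$.
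\end{abstract}

\section{Introduction}
A common strategy in unsupervised domain adaptation is to train features that predict the source labels and conceal which domain an input came from. \citet{zhao2019} described both the reach and the limits of this strategy. Their upper bound controls the target error when the input distributions and the labeling functions are close. Their lower bound shows that if the label distributions differ, aligned features force an error on at least one domain.

Both original proofs compare distributions through a chain of triangle inequalities, and each chain rests on substantial outside results. The first needs symmetrization and the contraction lemma to compare samples with populations. The second needs the theorem that the square root of the Jensen--Shannon (JS) divergence is a metric. This leads to our question:
\begin{quote}\itshape
Can the two bounds be proved directly, without these chains and the theorems that support them?
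\end{quote}
They can. For the upper bound, we compare the source \emph{sample} with the target \emph{population}. Their divergence is at most the expected divergence between the two samples, so no complexity estimate is required. For the lower bound, we take the best rule for guessing the domain from the true label, hedge it with a fair coin, and run it on the predicted label. If the classifier is accurate, this rule guesses the domain well, and so the features cannot be invariant.

The lower bound is proved with no additional assumption. The upper bound is false as originally printed. We prove a corrected form for every hypothesis class, which implies the printed inequality whenever the class contains the labeling functions.

\section{Preliminary}
We fix notation and then recall the two statements.

\paragraph{Notations} We write $\log$ for the base-two logarithm, $\ln$ for the natural one, and $\ind$ for an indicator. The source and target domains have input distributions $\D_S,\D_T$ on $\X$, with expectations $\E_S,\E_T$. The laws of a random variable $V$ in the two domains are $\D_S^V,\D_T^V$. All functions and suprema are assumed measurable.

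\subsection{Problem Setup}
For the upper bound, the domains have labeling functions $f_S,f_T:\X\to[0,1]$, and we put $\Delta=|f_S-f_T|$. We draw independent i.i.d.\ samples of size $n$ from $\D_S$ and $\D_T$. Their empirical distributions are $\hD_S,\hD_T$, and $\hE_S$ is the average over the source sample. For $h:\X\to[0,1]$, let $\eps_T(h)=\E_T|h-f_T|$ and $\heps_S(h)=\hE_S|h-f_S|$. For a class $\HH\subseteq[0,1]^\X$, define
\[
\tilde\HH=\{\ind(|h-h'|>t): h,h'\in\HH,\ t\in[0,1]\},\qquad
d_{\tilde\HH}(\D,\D')=\sup_{u\in\tilde\HH}|\E_{\D}u-\E_{\D'}u|.
\]

For the lower bound, each domain is a joint law of an input $X$ and a label $Y$ in a finite set. The representation is $Z=g(X)$ and the prediction is $\hY=h(Z)$. The map $g$ may differ between the domains. The classifier $h$ is shared, and may use independent randomness. We write $\eps_S,\eps_T$ for the probabilities of $\hY\ne Y$ in the two domains. The JS distance is the nonnegative quantity defined by
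\[
\djs(P,Q)^2=\tfrac12D_{\mathrm{KL}}(P\,\|\,M)+\tfrac12D_{\mathrm{KL}}(Q\,\|\,M),\qquad M=\tfrac12(P+Q).
\]

\subsection{The Two Bounds}
Theorem 4.2 of \citet{zhao2019} asserts that, with probability at least $1-\delta$, every $h\in\HH$ satisfies
\begin{equation}\label{eq:oldupper}
\begin{aligned}
\eps_T(h)\le{}&\heps_S(h)+d_{\tilde\HH}(\hD_S,\hD_T)+\min\{\E_S\Delta,\E_T\Delta\}\\
&+2\Rad(\HH)+4\Rad(\tilde\HH)+O\big(\sqrt{\log(1/\delta)/n}\big).
\end{aligned}
\end{equation}
Here $\Rad(\mathcal F)=\E_\sigma\sup_{u\in\mathcal F}|\mathbf S|^{-1}\sum_i\sigma_iu(x_i)\ge0$ is the Rademacher complexity on the sample $\mathbf S=(x_i)$, with independent uniform signs $\sigma_i$.

Their Theorem 4.3 states, for binary labels, that if $\djs(\D_S^Y,\D_T^Y)\ge\djs(\D_S^Z,\D_T^Z)$, then
\begin{equation}\label{eq:oldlower}
\eps_S+\eps_T\ge\frac12\Big(\djs(\D_S^Y,\D_T^Y)-\djs(\D_S^Z,\D_T^Z)\Big)^2.
\end{equation}
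Using natural logarithms would only shrink the right side of \eqref{eq:oldlower}, so base two is the stronger reading.

\section{Related Work}
\citet{tachet2020} extended \eqref{eq:oldlower} to any finite number of classes, with the same constant. \citet{zhaogordon} proved bounds of this kind for fair representations in the JS, Hellinger and total variation distances, again through the triangle inequality. The total variation bound is elementary, but it is a different statement: the gap in total variation can vanish while the gap in \eqref{eq:oldlower} is positive. Every earlier proof of \eqref{eq:oldlower} that we know uses the metric theorem of \citet{endres2003}. That theorem can be proved by a calculus argument, or by an integral representation that embeds the distance in a Hilbert space \citep{fuglede2004}. We need neither.

Our tools are classical. That the JS divergence bounds the log score of every discriminator is the principle behind adversarial training \citep{goodfellow2014}, and a case of the variational bound on mutual information \citep{barber2003}. Splitting a log score according to whether a prediction is correct is familiar from proofs of Fano's inequality. What we add is the choice of discriminators that yields \eqref{eq:oldlower} and its optimal constant.

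Our proof of the upper bound adapts the maximal discrepancy argument of \citet{bartlett2002}, in which two halves of one sample are compared, to samples from two domains. We keep two elementary steps from \citet{zhao2019}: integration over thresholds, and the two orders of exchanging $f_S$ and $f_T$. The latter goes back to \citet{bendavid2010}.

\section{Theoretical Analysis}
We begin with a counterexample that identifies what can be proved, and then treat the upper and lower bounds in turn. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{The Divergence Must Involve the Labeling Functions}
Let $\X=\{0,1\}$, let $\D_S$ and $\D_T$ be the point masses at $0$ and $1$, and let $f_S(x)=f_T(x)=x$. Let $\HH$ contain only $h\equiv0$. Then $\eps_T(h)=1$, while $\heps_S(h)=0$ and $\Delta=0$. All members of $\HH$ and $\tilde\HH$ are constant, so $d_{\tilde\HH}=0$ and both complexities are at most $n^{-1/2}$. Thus \eqref{eq:oldupper} fails for large $n$.

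The original proof applies a lemma about pairs in $\HH$ to the pairs $(h,f_S)$ and $(h,f_T)$. It therefore assumes $f_S,f_T\in\HH$. To cover all classes, we adjoin these two functions when forming the divergence.

\subsection{An Upper Bound without Complexity Terms}
The quantity $\heps_S(h)$ is an average under $\hD_S$, and $\eps_T(h)$ is an average under $\D_T$. It is enough to control the divergence between these two distributions. Replacing $\D_T$ by $\hD_T$ can only increase that divergence in expectation, and concentration then gives the following.

\begin{theorem}\label{thm:upper}
Let $\HH\subseteq[0,1]^\X$, $\GG=\HH\cup\{f_S,f_T\}$ and $0<\delta<1$. With probability at least $1-\delta$, every $h\in\HH$ satisfies
\[
\eps_T(h)\le\heps_S(h)+d_{\tilde\GG}(\hD_S,\hD_T)+\min\{\E_S\Delta,\E_T\Delta\}+\sqrt{\frac{2\ln(2/\delta)}{n}}.
\]
\end{theorem}

\paragraph{Comparison with the original proof} If $f_S,f_T\in\HH$, then $\GG=\HH$, and this is \eqref{eq:oldupper} with its two nonnegative Rademacher terms deleted. The original argument passes through a population bound, three applications of the Rademacher generalization theorem, and the contraction lemma. Ours cites only McDiarmid's inequality, which is already one ingredient of that generalization theorem. A rich class still has a cost, but the empirical divergence accounts for it.

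\subsection{A Lower Bound from One Discriminator}\label{sec:lower}
Choose a domain $B\in\{S,T\}$ by a fair coin, and draw $(Y,Z,\hY)$ from it. Then $\Pr(\hY\ne Y)=(\eps_S+\eps_T)/2$. For $V\in\{Y,Z\}$, put
\[
r_V(b,v)=2\Pr(B=b\mid V=v),
\]
choosing a nonnegative version with $r_V(S,v)+r_V(T,v)=2$ for every $v$. The function $r_V(b,\cdot)$ is the density of $\D_b^V$ with respect to $(\D_S^V+\D_T^V)/2$. Hence the definition of the JS distance reads
\begin{equation}\label{eq:js}
\djs(\D_S^V,\D_T^V)^2=\E\log r_V(B,V).
\end{equation}
Our discriminator is $1-t+t\,r_Y$, evaluated at the predicted label. When the prediction is right, its logarithm is at least $t\log r_Y$. When the prediction is wrong, its logarithm is still at least $\log(1-t)$. Averaging and choosing $t$ gives the lower bound.

\begin{theorem}[\citealp{zhao2019,tachet2020}]\label{thm:lower}
For any finite label set, if $\djs(\D_S^Y,\D_T^Y)\ge\djs(\D_S^Z,\D_T^Z)$, then \eqref{eq:oldlower} holds.
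\end{theorem}

\paragraph{Comparison with the original proof} The original argument combines the metric theorem, the data processing inequality, the comparison with total variation due to \citet{lin1991}, and the AM--GM inequality. It is brief once those results are granted. The proof given here starts from the definition \eqref{eq:js} and consists of one application of Jensen's inequality, one pointwise estimate and one substitution.

\medskip
Replacing the mixture by a truncated power of $r_Y$ gives the best possible constant. This refinement is not needed for Theorem~\ref{thm:lower}.

\begin{corollary}\label{cor:sharp}
For any finite label set,
\[
\djs(\D_S^Y,\D_T^Y)\le\djs(\D_S^Z,\D_T^Z)+\sqrt{\eps_S+\eps_T}.
\]
Thus $1/2$ in \eqref{eq:oldlower} can be replaced by $1$. It cannot be replaced by any larger constant.
\end{corollary}

\paragraph{Remark} Since $\sqrt{\eps_S+\eps_T}\le\sqrt{\eps_S}+\sqrt{\eps_T}$, this also strengthens the key Lemma 4.8 of \citet{zhao2019}. Their Corollary 4.1, on separate source and target feature maps, is included in our setup.

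\section{Conclusion and Future Work}
Both bounds follow from a direct comparison: of the source sample with the target population in one case, and of an explicit discriminator with the optimal one in the other. The direct arguments need fewer tools and give stronger inequalities. Since the discriminator argument uses no metric, it would be natural to try it on several domains with unequal weights, and to ask for the optimal constants there.

\appendix
\section{Missing Proofs}\label{sec:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Write $d=d_{\tilde\GG}$, $\hat d=d(\hD_S,\hD_T)$ and $\eta=\sqrt{\ln(2/\delta)/(2n)}$. Condition on the source sample. The mean of $\hD_T$ is $\D_T$, and moving an expectation outside an absolute value and a supremum can only increase the result. Hence $d(\hD_S,\D_T)\le\E\hat d$, where the expectation is over the target sample. Changing one target point changes $\hat d$ by at most $1/n$. Apply Lemma~\ref{lem:mcd} to $\hat d$, and separately, without conditioning, to $-\hE_S\Delta$. With probability at least $1-\delta$,
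\[
d(\hD_S,\D_T)\le\hat d+\eta\qquad\text{and}\qquad\hE_S\Delta\le\E_S\Delta+\eta.
\]
Since $|h-f|=\int_0^1\ind(|h-f|>t)\,dt$, the first inequality gives $\E_T|h-f|\le\hE_S|h-f|+\hat d+\eta$ for all $h,f\in\GG$. Taking $f=f_S$ and then $f=f_T$,
\begin{align*}
\eps_T(h)&\le\E_T|h-f_S|+\E_T\Delta\le\heps_S(h)+\hat d+\E_T\Delta+\eta,\\
\eps_T(h)&\le\hE_S|h-f_T|+\hat d+\eta\le\heps_S(h)+\hat d+\E_S\Delta+2\eta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Write $\alpha=\djs(\D_S^Y,\D_T^Y)$ and $\beta=\djs(\D_S^Z,\D_T^Z)$. Let $w$ be any positive function with $w(S,y)+w(T,y)\le2$ for all $y$. Because $h$ is shared, $\Pr(B=b\mid Z,\hY)=r_Z(b,Z)/2$. By \eqref{eq:js} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\log w(B,\hY)-\beta^2\le\log\E\frac{w(B,\hY)}{r_Z(B,Z)}\le\log\E\frac{w(S,\hY)+w(T,\hY)}{2}\le0.
\end{equation}

For $0<t<1$, take $w=1-t+t\,r_Y$ and put $s=t/(1-t)$. Then, with $c=4$,
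\begin{equation}\label{eq:point}
\log w(B,\hY)\ge t\log r_Y(B,Y)-cs\,\ind(\hY\ne Y).
\end{equation}
If $\hY=Y$, this is the concavity of $\log$. Otherwise it follows from $\log w\ge\log(1-t)=-\log(1+s)\ge-2s$ and $t\log r_Y\le t\le s$.

Put $\gamma=\sqrt{c(\eps_S+\eps_T)/2}$. Taking expectations in \eqref{eq:point} and using \eqref{eq:js} and \eqref{eq:jensen},
\[
\beta^2\ge t\alpha^2-\frac{t}{1-t}\,\gamma^2.
\]
If $0<\gamma<\alpha$, the choice $t=1-\gamma/\alpha$ gives $\beta^2\ge(\alpha-\gamma)^2$, so $\alpha-\beta\le\gamma$. The same conclusion is trivial if $\gamma\ge\alpha$, and follows from $t\uparrow1$ if $\gamma=0$. When $\alpha\ge\beta$, squaring gives $(\alpha-\beta)^2\le2(\eps_S+\eps_T)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:sharp}}]
The preceding proof derives $\alpha-\beta\le\gamma$ from \eqref{eq:jensen} and \eqref{eq:point} alone. It therefore suffices to obtain these with $c=2$. Take
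\[
w=\max\{r_Y^{\,t},\ 2-2^t\},
\]
so that $0<w\le2^t$. If one of $w(S,y),w(T,y)$ equals $2-2^t$, their sum is at most $2$. Otherwise their sum is $r_Y(S,y)^t+r_Y(T,y)^t\le2$, by concavity. So \eqref{eq:jensen} applies.

Inequality \eqref{eq:point} is immediate when $\hY=Y$. When $\hY\ne Y$, it suffices to show $\log(2-2^t)\ge t-2s$. As $1-t=1/(1+s)$, this is equivalent to
\[
\varphi(s):=(1+s)\log(1+4^{-s})\le1.
\]
We have $\varphi(0)=1$. For $s\ge0$ and $x=4^{-s}\in(0,1]$,
\[
\varphi'(s)=\log(1+x)-\frac{2(1+s)x}{1+x}\le\frac{(1+x)\log(1+x)-2x}{1+x}\le0,
\]
because the last numerator is convex in $x$ and vanishes at $0$ and $1$.

For optimality, let $Y=0$ on the source and $Y=1$ on the target, and let $g$ be the same constant on both \citep[cf.][]{zhaogordon}. Then $\alpha=1$, $\beta=0$ and $\eps_S+\eps_T=1$ for every binary classifier.
\end{proof}

\section{Technical Tools}
The following standard inequality is used only for Theorem~\ref{thm:upper}.

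\begin{lemma}[\citealp{mcdiarmid1989}]\label{lem:mcd}
Let $F$ be a real function of $n$ independent random variables that changes by at most $1/n$ when any one variable is changed. Then $\Pr(\E F-F>\eta)\le e^{-2n\eta^2}$ for all $\eta>0$.
\end{lemma}

\end{document}
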